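\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trdeg}{\operatorname{trdeg}}

\title{No closed formula consistently estimates the tree or the\\ shape parameter of the GTR+$\Gamma$ model}
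\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allman, An\'e and Rhodes proved that the GTR+$\Gamma$ model of molecular evolution is generically identifiable. Their proof finds the shape parameter of the (continuous) Gamma distribution as the root of a transcendental equation. We show that no explicit formula can replace this step. Call an estimator closed-form if it is obtained from the site pattern frequencies and the sequence length by a fixed finite number of algebraic operations, comparisons, real exponentials and logarithms. For every tree and rate matrix, even when both are known, a closed-form estimator of the shape parameter or of an edge length is consistent only on a parameter set of measure zero. For any fixed number $n\ge4$ of taxa and almost every rate matrix, every closed-form estimator of the tree is inconsistent: on an open set of parameters with short internal edges, its limiting success probability exceeds that of a blind guess by at most any prescribed $\varepsilon>0$. We also show that the GTR+$\Gamma$ model has the same phylogenetic invariants on all trees.
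\end{abstract}

\section{Introduction}

A standard description of DNA or protein evolution lets each site change along a tree according to a general time-reversible (GTR) Markov process, at a rate drawn from a Gamma distribution of unknown shape $\alpha$. Allman, An\'e and Rhodes \cite{AAR} proved that on three or more taxa this GTR+$\Gamma$ model is identifiable for generic parameters, and for all parameters when there are four states. Their proof is constructive, and all of its steps but one are explicit. The exception is the determination of $\beta=1/\alpha$ as the unique positive root of an equation such as
\begin{equation}\label{eq:AAR}
2y_{abc}^{-\beta}-y_{ab}^{-\beta}-y_{ac}^{-\beta}-y_{bc}^{-\beta}+1=0,
\end{equation}
where the four numbers $y$ are read from the joint distribution of three taxa.

It is reasonable to hope for something more explicit. Without rate variation, the log-det formula gives the tree \cite{Steel94}. With a few rate classes, polynomial identities give it for generic parameters \cite{AR06}, and with invariable sites there are also rational formulas for their proportion \cite{AR08}. When $\alpha$ is known, there is a formula for evolutionary distance \cite{WS}. Moreover, a distribution of $\kappa$ states on $n$ taxa has $\kappa^n$ entries, so there is much information that \eqref{eq:AAR} does not use.

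We prove that no such formula exists for GTR+$\Gamma$. Let $\widehat P_N$ be the table of pattern frequencies in $N$ independent sites. An estimator $\Phi(\widehat P_N,N)$ is \emph{closed-form} if $\Phi$ is a finite composition of semialgebraic functions, $\exp$ and $\log$ (Definition \ref{def:cf}). For a fixed number of taxa, this covers parsimony, methods based on invariants or on singular values of flattenings, and neighbor joining with any of the usual distance formulas. It also covers Gamma-corrected distances in which $\alpha$ is supplied by another formula, and any fixed number of Newton steps applied to \eqref{eq:AAR}.

Our first result has no exceptional rate matrices.

\begin{theorem}\label{thm:num}
Fix any tree on $n\ge3$ taxa and any GTR rate matrix with $\kappa\ge2$ states. Let $h(\alpha,t)$ be a non-constant rational function of the shape parameter and the edge lengths. For every closed-form $\Phi$, the parameters $(\alpha,t)$ at which
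$$\Phi(\widehat P_N,N)\longrightarrow h(\alpha,t)\quad\text{in probability}$$
form a set of Lebesgue measure zero. Likewise, a closed-form function of the exact distribution equals $h(\alpha,t)$ only on a set of measure zero.
\end{theorem}

Thus there is no formula for $\alpha$, for the distance between two taxa, or even for the ratio of two edge lengths. The formula is allowed to depend on the tree and the rate matrix.

The tree topology is discrete, so it might be found without estimating any of these quantities. For some rate matrices this does happen. We show that it cannot happen for those we call \emph{regular} (Definition \ref{def:reg}). These include almost all rate matrices for every $\kappa$, all two-state matrices, and the Kimura 3-parameter matrices with three distinct rates.

\begin{theorem}\label{thm:tree}
Let $n\ge4$, let $Q$ be regular, and let $\Phi$ be a closed-form tree estimator. Let $T_0$ be any non-binary tree, and let $m$ be the number of its binary resolutions. For almost every $(\alpha_0,t_0)$ on $T_0$, one of these resolutions $T$ has the following property. For each $\varepsilon>0$,
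$$\limsup_{N\to\infty}\Prob\big(\Phi(\widehat P_N,N)=T\big)\le \frac1m+\varepsilon$$
whenever the data are generated on $T$ with rate matrix $Q$ and with $(\alpha,t)$ sufficiently close to $(\alpha_0,t_0)$. Here $t_0$ is taken to be $0$ on the new edges.
\end{theorem}

When $T_0$ is the star, $m=(2n-5)!!$ and $1/m$ is the success probability of a blind guess. When $T_0$ lacks just one edge, the theorem shows that a single short edge suffices to cause inconsistency, for almost all values of the other lengths.

Knowing $\alpha$ makes closed-form estimation possible, but purely algebraic methods still face an obstruction. Recall that a \emph{phylogenetic invariant} is a polynomial vanishing on all distributions that a model produces on a given tree. It is \emph{informative} if there is another tree for which it is not an invariant.

\begin{theorem}\label{thm:alg}
Let $n\ge 4$, and fix both a regular $Q$ and the value of $\alpha$.
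\begin{enumerate}
\item[(a)] If $\alpha$ is irrational, there is no informative invariant. Every semialgebraic tree estimator satisfies the conclusion of Theorem \ref{thm:tree} for almost every $t_0$, with $\alpha$ held fixed.
\item[(b)] If $\alpha=p/q$ in lowest terms, a consistent semialgebraic tree estimator exists, but every informative invariant has degree at least $2q$. When $p=1$ there is one of degree at most $3q$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:inv}
For all $\kappa\ge2$ and $n\ge4$, the full GTR+$\Gamma$ model, with $Q$ and $\alpha$ free, has the same phylogenetic invariants on every $n$-taxon tree.
\end{corollary}

These results concern the continuous Gamma distribution and a fixed number of taxa. They do not apply to likelihood maximization, or to iterations that run longer as $N$ grows. Indeed, one solution of \eqref{eq:AAR} is enough to restore consistency for generic $Q$, so in this sense the procedure of \cite{AAR} is as explicit as possible.

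\medskip

Earlier negative results are mainly of two kinds. In the first, information is actually missing. Steel, Sz\'ekely and Hendy \cite{SSH} and Evans and Warnow \cite{EW} found non-identifiability for richer families of rate distributions, and \v Stefankovi\v c and Vigoda \cite{SV} related non-identifiability of general mixtures to the absence of linear tests. The result closest to ours is that of Steel \cite{Steel09}, who showed that for a special class of rate matrices with Gamma rates, pairwise distributions need not determine the tree. For generic rate matrices, however, pairs do suffice \cite{WuS}, even when invariable sites are added \cite{CH}. Results of the second kind show that particular methods are inconsistent when rate variation is ignored or misspecified \cite{Chang,SIR}. Our theorems apply to generic parameters of an identifiable model, and to every closed-form method, including those designed for the true model and using all taxa at once. Outside phylogenetics, Am\'endola, Drton and Sturmfels \cite{ADS} proved that maximum likelihood estimates for Gaussian mixtures are transcendental; that result concerns one estimator, rather than all consistent ones.

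Our main tool is Ax's theorem \cite{Ax}. We apply it to towers of exponentials and logarithms much as Lin \cite{Lin}, and Chow and Richardson \cite[Section 3]{Chow}, apply Schanuel's conjecture to closed-form numbers. Since we deal with functions, no conjecture is needed. To handle sampling error we adapt the asymptotic theory of exp-log functions, as developed in \cite{DMM,vdH}.

\medskip

Section \ref{sec:prelim} sets up the model and the class of estimators. Section \ref{sec:alg} shows that all trees span the same affine space when $Q$ is regular, and derives the statements about invariants. Sections \ref{sec:trans} and \ref{sec:lim} contain the two facts about closed-form functions that we need, and Section \ref{sec:incons} combines them to prove the theorems. Section \ref{sec:except} shows that the main hypotheses cannot be dropped, and Section \ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

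\subsection{The GTR+$\Gamma$ model}

A tree $T$ is unrooted, has leaves labeled by $n$ taxa, and has no vertex of degree 2. Its edge set is $E$, and its edge lengths are $t\in(0,\infty)^E$. A GTR rate matrix $Q$ is $\kappa\times\kappa$, has positive off-diagonal entries and zero row sums, and is reversible with respect to a positive distribution $\bpi$. As in \cite{AAR}, write
$$Q=U\diag(\lambda_1,\dots,\lambda_\kappa)U^{-1},\qquad U^T\diag(\bpi)U=I,\qquad 0=\lambda_1>\lambda_2\ge\dots\ge\lambda_\kappa.$$
We regard the columns $U_i$ as functions of the state, with $U_1=1$, and put
$$\nu_{i_1\dots i_k}=\sum_{l=1}^\kappa\pi_l\,U_{i_1}(l)\cdots U_{i_k}(l).$$

Let $p_T(t)$ be the joint distribution of the leaf states $(X_a)$ for the stationary process with transition matrix $e^{t_eQ}$ on edge $e$. The GTR+$\Gamma$ distribution is $P=\E\,p_T(rt)$, where the rate $r$ is Gamma distributed with mean 1 and shape $\alpha$. Thus $\E e^{ru}=(1-u/\alpha)^{-\alpha}$ for $u\le0$. The distribution $P$ has positive entries and is continuous in $(\alpha,t)$. This remains true when internal lengths are allowed to vanish, which amounts to contracting edges.

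If $d_{ab}$ is the distance between taxa $a$ and $b$, then
\begin{equation}\label{eq:pair}
y_{ab}:=\E\big(U_2(X_a)U_2(X_b)\big)=(1-\lambda_2d_{ab}/\alpha)^{-\alpha}.
\end{equation}
For fixed $Q$, this is a linear function of $P$.

\begin{definition}\label{def:reg}
The matrix $Q$ is \emph{regular} (for $n$ taxa) if one of the following holds:
\begin{enumerate}
\item[(i)] its eigenvalues are distinct, and $\nu_{i_1\dots i_k}\ne0$ whenever $3\le k\le n$ and all indices exceed 1;
\item[(ii)] it is the two-state symmetric matrix, or a Kimura 3-parameter matrix with three distinct substitution rates.
\end{enumerate}
\end{definition}

For $\kappa=2$ and $k\ge3$ indices, $\pm\nu_{2\dots2}=\pi_1(\pi_2/\pi_1)^{k/2}+(-1)^k\pi_2(\pi_1/\pi_2)^{k/2}$. This can vanish only if $\pi_1=\pi_2$, so every two-state matrix is regular.

\subsection{Spectral expansion}

Let $\Lambda$ be the set of eigenvalues of $Q$, and let $\cS=\Lambda^E\setminus\{0\}$. Since $p_T(t)$ is multilinear in the matrices $e^{t_eQ}$, there are tensors $C_\sigma$, depending only on $T$ and $Q$, with
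\begin{equation}\label{eq:exp}
p_T(t)=C_0+\sum_{\sigma\in\cS}e^{\sigma\cdot t}\,C_\sigma.
\end{equation}
Put $s=t/\alpha$ and $w_\sigma=1-\sigma\cdot s>1$. Averaging over the rate gives
\begin{equation}\label{eq:P}
P=C_0+\sum_{\sigma\in\cS}w_\sigma^{-\alpha}\,C_\sigma.
\end{equation}
Hence $P$ lies in the affine space
$$A_T=C_0+\operatorname{span}\{C_\sigma:\sigma\in\cS\}.$$
The functions $1$ and $e^{\sigma\cdot t}$ are linearly independent, so $A_T$ is the affine hull of $\{p_T(t):t\in[0,\infty)^E\}$. We shall use the map
$$\Pi:\R^{\cS}\to A_T,\qquad \Pi(\ell)=C_0+\sum_{\sigma\in\cS}e^{\ell_\sigma}C_\sigma .$$
It is an open map, being a surjective affine map composed with coordinatewise exponentiation. By \eqref{eq:P},
$$P=\Pi(\ell(\alpha,t)),\qquad\text{where }\ \ell_\sigma(\alpha,t)=-\alpha\log w_\sigma.$$

\subsection{Closed-form estimators}

A function $\R^k\to\R$ is \emph{semialgebraic} if its graph is defined by a finite Boolean combination of polynomial inequalities with real coefficients. It need not be continuous. Arithmetic, roots of polynomials, eigenvalues, singular values and definitions by cases are all semialgebraic, with a default value wherever they are undefined.

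\begin{definition}\label{def:cf}
A function is \emph{closed-form} if it is a finite composition of semialgebraic functions, the real exponential, and the real logarithm, where $\log y$ is read as $0$ for $y\le0$. A \emph{tree estimator} is a function $\Phi(\widehat P_N,N)$ with finitely many values, each of which codes a different tree or a refusal to answer.
\end{definition}

The consistent tree estimators in this paper all come from one simple device.

\begin{lemma}\label{lem:quartet}
Suppose that for all distinct taxa $a,b,c,d$ we have a function $S_{abcd}$ that is smooth near each distribution $P$ of a model, and that $S_{abcd}(P)>0$ exactly when the true tree displays the quartet $ab|cd$. Then the model has a consistent tree estimator. It is semialgebraic, or closed-form, if the $S_{abcd}$ are.
\end{lemma}

\begin{proof}
Return the tree that displays $ab|cd$ exactly when $S_{abcd}(\widehat P_N)>N^{-1/4}$, if there is one. A tree is determined by the quartets it displays \cite{SS}, and $S_{abcd}(\widehat P_N)-S_{abcd}(P)$ is of order $N^{-1/2}$ in probability.
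\end{proof}

\subsection{Reduction to a deterministic limit}\label{ss:red}

Let $V\cong\R^{\kappa^n-1}$ be the space of tensors with entries summing to 0. By the central limit theorem, $G_N=\sqrt N(\widehat P_N-P)$ converges in law to a Gaussian measure $\gamma_P$ on $V$. Since $P$ is positive, $\gamma_P$ has a positive density, which depends continuously on $P$. For every open $W\subset V$,
\begin{equation}\label{eq:clt}
\liminf_{N\to\infty}\Prob(G_N\in W)\ge\gamma_P(W).
\end{equation}
Given a closed-form $\Phi$, define for $\ell\in\R^\cS$, $g\in V$ and $x>0$ the closed-form function
\begin{equation}\label{eq:F}
F(\ell,g,x)=\Phi\big(\Pi(\ell)+g/x,\ x^2\big).
\end{equation}
Whenever the true distribution is $\Pi(\ell)$, we have $\Phi(\widehat P_N,N)=F(\ell,G_N,\sqrt N)$. The task is therefore to understand $F$ as $x\to\infty$.

\section{Algebraic arguments}\label{sec:alg}

\begin{lemma}\label{lem:gen}
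For all $\kappa$ and $n$, the matrices failing condition (i) of Definition \ref{def:reg} have measure zero among GTR rate matrices.
\end{lemma}

\begin{proof}
The condition is unchanged by scaling $Q$, so we impose no normalization. The matrix $O=\diag(\bpi)^{1/2}U$ is orthogonal with positive first column, and $Q$ is a rational function of $(O,\lambda_2,\dots,\lambda_\kappa)$. These tuples form a set of dimension $\binom\kappa2+\kappa-1$, as do the GTR rate matrices. Repeated eigenvalues occur in lower dimension. It thus suffices to show that each function
$$\nu_{i_1\dots i_k}=\sum_l O_{l1}^{\,2-k}\,O_{li_1}\cdots O_{li_k}\qquad(k\ge3,\ i_j>1)$$
vanishes identically on no component of the manifold of such $O$. There are two components. They are exchanged by negating the last column, which changes $\nu$ at most in sign. So one non-zero value is enough.

Let $O$ approach the reflection that exchanges $(1,0,\dots,0)$ and $(0,1,\dots,1)/\sqrt{\kappa-1}$. Then $O_{11}\to0$, while the other entries of the first row and column have positive limits. The term $l=1$ is unbounded and the other terms are bounded.
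\end{proof}

\begin{proposition}\label{prop:span}
If $Q$ is regular, then $A_T$ is the same space $A$ for all $n$-taxon trees $T$.
\end{proposition}

\begin{proof}
Let $\star$ be the star tree. Setting internal lengths to zero shows that $A_\star\subset A_T$.

For the converse, use the linear coordinates
$$\widetilde p(\mathbf i)=\sum_{l_1,\dots,l_n}p(l_1,\dots,l_n)\,U_{i_1}(l_1)\cdots U_{i_n}(l_n),\qquad \mathbf i=(i_1,\dots,i_n).$$
Conditioning on the central state gives $\widetilde p_\star(\mathbf i)=\nu_{\mathbf i}\exp(\sum_a\lambda_{i_a}t_a)$. The eigenvalues of a regular matrix are distinct, so these exponentials are linearly independent. Therefore $A_\star$ is defined by the equations
$$\widetilde p(1,\dots,1)=1,\qquad \widetilde p(\mathbf i)=0\ \text{ whenever }\nu_{\mathbf i}=0.$$
We check that $p_T(t)$ satisfies them.

In case (i), $\nu_{\mathbf i}=0$ only if exactly one index exceeds 1, or exactly two do and they differ. On any tree, $\E U_i(X_a)=0$ for $i>1$, and $\E\big(U_i(X_a)U_j(X_b)\big)=e^{\lambda_jd_{ab}}\nu_{ij}=0$ for $i\ne j$.

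In case (ii), the states form the group $\Z_2$ or $\Z_2\times\Z_2$, and the $U_i$ may be taken to be its characters. Then $\nu_{\mathbf i}=0$ means that the character $U_{i_1}\cdots U_{i_n}$ is non-trivial. Since $p_T(t)$ is unchanged by adding one group element to all leaf states, $\widetilde p_T(\mathbf i)=0$.
\end{proof}

\begin{lemma}\label{lem:mono}
Fix $T$, $Q$ and $\alpha$. Let $H$ be a non-zero polynomial in variables $(y_\sigma)_{\sigma\in\cS}$ that vanishes at $y_\sigma=w_\sigma^{-\alpha}$ for all $t$. Then $\alpha$ is rational. If its denominator in lowest terms is $q$, then $\deg H\ge2q$.
\end{lemma}

\begin{proof}
Restrict to a ray $s=\tau s^0$, with $s^0$ positive and chosen so that the positive numbers $c_\sigma=-\sigma\cdot s^0$ are distinct. Write $H=\sum_\mu a_\mu y^\mu$, and put $y_\sigma(\tau)=(1+c_\sigma\tau)^{-\alpha}$. Given $k\in\Z^\cS$, continue the identity $H(y(\tau))=0$ around a loop in the complex plane that winds $k_\sigma$ times about each point $-1/c_\sigma$. This gives
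$$\sum_\mu a_\mu\, y(\tau)^\mu\, e^{-2\pi i\alpha\,k\cdot\mu}=0.$$
Distinct characters of $\Z^\cS$ are linearly independent. So the terms $a_\mu y(\tau)^\mu$ sum to zero over each class of exponents on which $\alpha\mu$ is constant modulo $\Z^\cS$.

If $\alpha$ were irrational, each class would be a single exponent and $H$ would be zero. So $\alpha=p/q$, and the classes are the residue classes modulo $q$. Some class contributes $y^\rho H_\rho\big((y_\sigma^q)_\sigma\big)$ to $H$, where $\rho\in\{0,\dots,q-1\}^\cS$ and $H_\rho\ne0$. This $H_\rho$ vanishes on the functions $(1+c_\sigma\tau)^{-p}$. They have distinct poles, so together with $1$ they are linearly independent. Hence $\deg H_\rho\ge2$.
\end{proof}

\begin{proof}[Proof of the statements on invariants in Theorem \ref{thm:alg}]
Let $f$ be an informative invariant for $T$. By Proposition \ref{prop:span}, the distributions on all trees lie in $A_T$, so $f$ does not vanish identically there. Then $H(y)=f(C_0+\sum y_\sigma C_\sigma)$ is non-zero and satisfies the hypothesis of Lemma \ref{lem:mono}. So $\alpha=p/q$ is rational and $\deg f\ge\deg H\ge2q$.

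If $\alpha=1/q$, then $y_{ab}^{-q}=1-q\lambda_2d_{ab}$ by \eqref{eq:pair}. Hence
$$y_{ac}^{-q}+y_{bd}^{-q}-y_{ad}^{-q}-y_{bc}^{-q}$$
is zero on trees displaying $ab|cd$ and non-zero on trees displaying $ac|bd$. Clearing denominators gives an informative invariant of degree at most $3q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inv}]
Let $f$ be an invariant of the full model on $T$. Lemma \ref{lem:mono}, applied with one irrational $\alpha$, shows that $f$ vanishes on $A_T$ for every $Q$. By Proposition \ref{prop:span}, it vanishes on the distributions from every tree and every $\alpha$ when $Q$ is regular. Lemma \ref{lem:gen} and continuity extend this to all $Q$.
\end{proof}

\begin{remark}
For DNA on four taxa, with a fixed generic $Q$ and a fixed irrational $\alpha$, each binary tree gives a family with five parameters. The three families have the same Zariski closure $A$, of dimension $256-1-12-36=207$.
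\end{remark}

\section{Transcendence arguments}\label{sec:trans}

We next show that when $\alpha$ varies, the coordinates $\ell_\sigma(\alpha,t)$ satisfy no relation even if exponentials and logarithms are permitted. In this section $T$ and $Q$ are arbitrary. We use the following case of \cite[Theorem 3]{Ax}.

\medskip\noindent
\textbf{Ax's theorem.} \emph{Let $f_1,\dots,f_k$ be real analytic functions on a connected open subset of a Euclidean space, linearly independent over $\Q$ modulo constants. Let $\rho$ be the generic rank of their Jacobian matrix. Then}
$$\trdeg_\R\R(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})\ge k+\rho.$$

Write $z=(\ell,g)$ for the coordinates on $\R^\cS\times V=\R^d$, and $e^z$ for the list of their exponentials. Let $\Omega=(0,\infty)\times(0,\infty)^E\times V$, and define
$$\psi:\Omega\to\R^d,\qquad\psi(\alpha,t,g)=(\ell(\alpha,t),g).$$
Fix a countable subfield $\F\subset\R$. It will later contain the constants in the formula under study.

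\begin{definition}
A \emph{tower} on an open ball $B\subset\R^d$ is a sequence $u_1,\dots,u_k$ of real analytic functions on $B$ such that, for each $j$, either $u_j$ or $e^{u_j}$ is algebraic over
$$\F(z,e^z,u_1,e^{u_1},\dots,u_{j-1},e^{u_{j-1}}).$$
A real analytic function on $B$ is \emph{elementary} if it is algebraic over $\F(z,e^z,u_1,e^{u_1},\dots,u_k,e^{u_k})$ for some tower.
\end{definition}

Each step of a tower offers countably many choices, so there are countably many elementary functions on $B$. Towers can be concatenated and extended. Hence the elementary functions form a ring that contains every analytic function algebraic over it, the exponential of each member, and the logarithm of each positive member. They remain elementary on smaller balls.

\begin{proposition}\label{prop:dense}
Let $f$ be elementary on $B$, and let $\Omega'$ be a connected component of $\psi^{-1}(B)$.
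\begin{enumerate}
\item[(a)] If $f\circ\psi$ vanishes identically on $\Omega'$, then $f=0$.
\item[(b)] On $\Omega'$, the function $f\circ\psi$ is not a non-constant element of $K=\R(\alpha,t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a tower $u_1,\dots,u_k$ for $f$, and from now on allow all real constants in place of $\F$. If some $u_j$ is a constant plus a rational combination of $z$ and the earlier $u_i$, then both $u_j$ and $e^{u_j}$ are algebraic over the preceding field, and we may delete $u_j$. So assume that $z,u_1,\dots,u_k$ are linearly independent over $\Q$ modulo constants.

Let $R_j$ be the ring of analytic functions on $B$ that are algebraic over $\R(z,e^z,u_1,e^{u_1},\dots,u_j,e^{u_j})$. Then $\trdeg_\R R_j\le 2d+j$. A bar will denote composition with $\psi$ on $\Omega'$. We use $(\alpha,s,g)$ as coordinates there, so $K=\R(\alpha,s)$. Put $v_\sigma=\log w_\sigma$, so that $\bar\ell_\sigma=-\alpha v_\sigma$. We prove two statements by induction on $j$.
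\begin{itemize}
\item[(I$_j$)] The functions $v,\bar z,\bar u_1,\dots,\bar u_j$ are linearly independent over $\Q$ modulo constants.
\item[(J$_j$)] The map $R_j\to\bar R_j$ is injective, and the fraction field of $\bar R_j$ contains no non-constant element of $K$.
\end{itemize}
The proposition follows from (J$_k$).

\smallskip\noindent\emph{Proof of} (I$_0$).
The $w_\sigma$ are distinct polynomials of degree 1 in $s$ with constant term 1. By unique factorization, no non-trivial product of integer powers of them is constant. Suppose that $\sum(a_\sigma-\alpha b_\sigma)v_\sigma+\sum c_ig_i$ is constant, with integer coefficients. Clearly $c=0$. Differentiating in $\alpha$ gives $\sum b_\sigma v_\sigma=0$, so $b=0$, and then $a=0$.

\smallskip\noindent(I$_j$) \emph{implies} (J$_j$).
The family in (I$_j$) has $|\cS|+d+j$ members. Its Jacobian has the full rank $1+|E|+\dim V$, because the family contains $g$, and contains $\log(1-\lambda_2s_e)$ and $-\alpha\log(1-\lambda_2s_e)$ for every edge $e$. All of its members and their exponentials lie in $K(\bar R_j)$, since $v_\sigma=-\bar\ell_\sigma/\alpha$ and $e^{v_\sigma}\in K$. Now apply Ax's theorem and subtract $\trdeg_\R K=1+|E|$. As $|\cS|+\dim V=d$, we obtain the first inequality in
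$$2d+j\le\trdeg_KK(\bar R_j)\le\trdeg_\R\bar R_j\le\trdeg_\R R_j\le2d+j.$$
So equality holds throughout. A domain of finite transcendence degree loses transcendence degree on passing to its quotient by a non-zero prime ideal. Hence $R_j\to\bar R_j$ is injective. A non-constant element of $K$ in the fraction field of $\bar R_j$ could be included in a transcendence basis of that field over $\R$, and would make the second inequality strict.

\smallskip\noindent(I$_{j-1}$) \emph{and} (J$_{j-1}$) \emph{imply} (I$_j$).
A relation violating (I$_j$) must involve $\bar u_j$. It can be written as
$$\bar u=\sum_\sigma n_\sigma v_\sigma,\qquad n_\sigma\in\Z,$$
where $u$ is a constant plus an integer combination of $z,u_1,\dots,u_j$ in which $u_j$ occurs. By our reduction of the tower, $u\ne0$. Since $u_j$ or $e^{u_j}$ lies in $R_{j-1}$, so does $u$ or $e^u$.

If all $n_\sigma$ are zero, then $u$ or $e^u-1$ is a non-zero element of the kernel of $R_{j-1}\to\bar R_{j-1}$. Otherwise $\bar u\ne0$, and
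$$\alpha=-\frac{\sum_\sigma n_\sigma\bar\ell_\sigma}{\bar u},\qquad \prod_\sigma w_\sigma^{n_\sigma}=e^{\bar u}.$$
Both are non-constant elements of $K$. The first lies in the fraction field of $\bar R_{j-1}$ if $u\in R_{j-1}$, and the second does if $e^u\in R_{j-1}$. Every case contradicts (J$_{j-1}$).
\end{proof}

For $z_0\in\R^d$, consider the balls containing $z_0$ that have rational center and radius. Let $\kk_{z_0}$ be the ring of germs at $z_0$ of functions that are elementary on such a ball. Call $z_0$ \emph{free} if no non-zero member of $\kk_{z_0}$ vanishes at $z_0$.

\begin{corollary}\label{cor:free}
For almost every $(\alpha,t,g)\in\Omega$, the point $z_0=\psi(\alpha,t,g)$ is free. Given a non-constant $h\in K$, for almost every $(\alpha,t,g)$ we also have $f(z_0)\ne h(\alpha,t)$ for all $f\in\kk_{z_0}$.
\end{corollary}

\begin{proof}
There are countably many choices of a rational ball $B$, an elementary $f$ on $B$, and a component $\Omega'$. For each, apply Proposition \ref{prop:dense}, clearing the denominator of $h$ in part (b). The zero set of a non-zero analytic function on a connected open set has measure zero.
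\end{proof}

\begin{lemma}\label{lem:field}
If $z_0$ is free, then $\kk_{z_0}$ is a real closed field, and evaluation at $z_0$ embeds it in $\R$. It is closed under $\exp$ and under $\log$ of positive elements.
\end{lemma}

\begin{proof}
A non-zero member does not vanish at $z_0$, so its reciprocal is analytic, and hence elementary, on a smaller ball. Thus $\kk_{z_0}$ is a field, and evaluation is injective. The statements about $\exp$ and $\log$ are immediate.

Suppose $\xi\in\R$ is algebraic over the image of $\kk_{z_0}$. It is a simple root of its minimal polynomial, whose coefficients are the values at $z_0$ of members of $\kk_{z_0}$. The implicit function theorem extends $\xi$ to an analytic germ algebraic over $\kk_{z_0}$, and this germ belongs to $\kk_{z_0}$. So the image is algebraically closed within $\R$, and is therefore real closed.
\end{proof}

\section{Limits of closed-form functions}\label{sec:lim}

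An estimator may be discontinuous at every distribution of the model, and it may use the large number $N$ in its calculations. The next proposition shows that at a free point neither feature helps.

\begin{proposition}\label{prop:lim}
Let $F(z,x)$ be closed-form, with all of its semialgebraic constituents described by polynomials with coefficients in $\F$. Let $z_0$ be free. Then $F(z,x)$ has a limit as $(z,x)\to(z_0,+\infty)$. This limit is $\pm\infty$, or is $f(z_0)$ for some $f\in\kk_{z_0}$.
\end{proposition}

The limit is a joint one. It is taken over the sets $B\times(x_0,\infty)$, where $B$ is a neighborhood of $z_0$, and we call these sets neighborhoods of $(z_0,\infty)$. The proof follows the valuation-theoretic pattern of \cite{DMM}, with $\kk_{z_0}$ as the field of coefficients. It needs a classical fact about ordered groups.

\begin{lemma}\label{lem:cone}
Finitely many positive elements of a totally ordered $\Q$-vector space can be written as non-negative integer combinations of one linearly independent set of positive elements.
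\end{lemma}

\begin{proof}
After rescaling, non-negative rational combinations are enough. We treat the given elements one at a time. Suppose $b_1,\dots,b_k$ serve for the earlier ones, and let $a>0$ be the next. If $a$ is outside their span, append it. Otherwise rescale the $b_i$ by positive rationals so that the coefficients of $a$ are $0$ or $\pm1$.

If some $b_j$ has coefficient $-1$, then some $b_i$ has coefficient $+1$. Replace the larger of $b_i,b_j$ by their positive difference. The new elements are positive and independent, and their cone contains the old one. The coefficients of $a$ are still $0$ or $\pm1$, and one fewer is non-zero. Repeating this removes all negative coefficients.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lim}]
Write $\kk=\kk_{z_0}$. Germs and limits of functions of $(z,x)$ are taken at $(z_0,\infty)$.

Let $\cA_k$ be the ring of real analytic germs
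$$H(z,\xi)=\sum_{\mu\in\mathbb N^k}H_\mu(z)\,\xi^\mu$$
at $(z_0,0)\in\R^d\times\R^k$ for which every $H_\mu$ lies in $\kk$. By Lemma \ref{lem:field}, if $H\in\cA_k$ then $e^H\in\cA_k$. The same holds for $1/H$ when $H_0(z_0)\ne0$, and for $\log H$ when $H_0(z_0)>0$. Substituting non-constant monomials in new variables for the $\xi_i$ also preserves these rings.

A \emph{scale} is a multiplicative group $\fM$ of positive germs, closed under rational powers, in which every element other than 1 tends to $0$ or to $\infty$. For a scale, put
\begin{align*}
\cO&=\{H(z,\fm_1,\dots,\fm_k):\ k\ge0,\ H\in\cA_k,\ \fm_i\in\fM,\ \fm_i\to0\},\\
\cK(\fM)&=\{\fm f:\ \fm\in\fM,\ f\in\cO\}.
\end{align*}
Both are rings; to add two elements of $\cK(\fM)$, factor out the larger of the two members of $\fM$. Each element of $\cO$ has a limit $H_0(z_0)$, and is a unit of $\cO$ exactly when this limit is non-zero.

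\smallskip\noindent\textbf{Step 1:} \emph{Every non-zero element of $\cK(\fM)$ is $\fm u$, with $\fm\in\fM$ and $u$ a unit of $\cO$.}

It suffices to treat $H(z,\fm_1,\dots,\fm_k)\ne0$. Apply Lemma \ref{lem:cone} to the elements $-\log\fm_i$ of $\log\fM$. After a monomial substitution, we may assume that the $\fm_i$ are multiplicatively independent.

By Dickson's lemma, the set $\{\mu:H_\mu\ne0\}$ has finitely many minimal elements $\mu^1,\dots,\mu^J$ in the coordinatewise order. Assign each member of this set to a minimal element below it. Grouping the terms of the absolutely convergent series for $H$ in this way gives
$$H=\sum_{j=1}^J\xi^{\mu^j}H^{(j)},\qquad H^{(j)}\in\cA_k,\quad H^{(j)}(z,0)=H_{\mu^j}(z).$$
The products $\fm^{\mu^j}=\prod_i\fm_i^{\mu^j_i}$ are distinct elements of $\fM$. Number them so that $\fm^{\mu^j}/\fm^{\mu^1}\to0$ for $j>1$. Then $H(z,\fm_1,\dots,\fm_k)/\fm^{\mu^1}$ lies in $\cO$ and tends to $H_{\mu^1}(z_0)$. This is non-zero because $z_0$ is free.

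It follows that $\cK(\fM)$ is a field. Each element has constant sign near $(z_0,\infty)$, which makes it an ordered field, and each element has a limit of the kind asserted in the proposition. It remains to show that $F$ lies in some $\cK(\fM)$.

\smallskip\noindent\textbf{Step 2:} \emph{$\cK(\fM)$ is real closed.}

By Step 1, $\cO$ is the ring of bounded elements of $\cK(\fM)$. It is a convex valuation ring whose value group is isomorphic to $\fM$ and whose residue field is isomorphic to $\kk$. An ordered field is real closed if it has a convex henselian valuation ring with divisible value group and real closed residue field \cite[Section 4.3]{EP}. So we need only check that $\cO$ is henselian.

A monic polynomial over $\cO$ is obtained from a monic $H(z,\xi,Y)\in\cA_k[Y]$ by substituting $\fm_i$ for $\xi_i$. Suppose that $c(z_0)$, with $c\in\kk$, is a simple root of $H(z_0,0,Y)$. The germ $H(z,0,c(z))$ lies in $\kk$ and vanishes at $z_0$, so it is zero. The implicit function theorem gives an analytic root $Y(z,\xi)$ with $Y(z,0)=c(z)$. Its coefficients in $\xi$ are found recursively by ring operations and division by $\partial_YH(z,0,c(z))$, so they lie in $\kk$. Hence $Y(z,\fm_1,\dots,\fm_k)\in\cO$ lifts the given root.

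\smallskip\noindent\textbf{Step 3:} \emph{$\cK(\fM)$ is closed under semialgebraic functions described over $\F$.}

Let $\theta(a,b)$ be a Boolean combination of polynomial inequalities over $\F$ that defines the graph $b=\varphi(a)$. The sentence $\forall a\,\exists b\,\theta(a,b)$ holds in $\R$. By the Tarski--Seidenberg transfer principle \cite{BCR}, it holds in every real closed extension of the ordered field $\F$. So for a tuple $a$ in $\cK(\fM)$ there is $b\in\cK(\fM)$ satisfying $\theta(a,b)$. The finitely many sign conditions involved hold pointwise near $(z_0,\infty)$, so the germ $\varphi(a)$ equals $b$.

\smallskip\noindent\textbf{Step 4:} \emph{Logarithms and exponentials.}

Call a scale \emph{logarithmic} if $\log\fM\subset\cK(\fM)$. The group generated by the rational powers of $x,\log x,\log\log x,\dots$ is such a scale, and its field contains $x$ and the coordinates of $z$. For any logarithmic scale, Step 1 and the identity $\log(\fm u)=\log\fm+\log u$ show that $\cK(\fM)$ is closed under $\log$.

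Now let $\fM$ be logarithmic and $f\in\cK(\fM)$. If $f-\log\fm\in\cO$ for some $\fm\in\fM$, then $e^f=\fm\, e^{f-\log\fm}\in\cK(\fM)$. Otherwise $f-\log\fm$ tends to $+\infty$ or $-\infty$ for each $\fm\in\fM$. In that case
$$\fM'=\{\fm\, e^{\rho f}:\fm\in\fM,\ \rho\in\Q\}$$
is a scale, since $\log(\fm e^{\rho f})=\rho(f-\log\fm^{-1/\rho})$ for $\rho\ne0$. It is logarithmic because $\log\fM'\subset\cK(\fM)\subset\cK(\fM')$, and it contains $e^f$.

We can therefore carry out the finitely many operations in $F$ in order, enlarging the scale when an exponential requires it. This places $F$ in some $\cK(\fM)$.
\end{proof}

\section{Inconsistency of closed-form estimators}\label{sec:incons}

In each proof below, $F$ is the function \eqref{eq:F}, and $\F$ is generated by the finitely many constants in a description of $F$.

\begin{proof}[Proof of Theorem \ref{thm:num}]
By Corollary \ref{cor:free} and Fubini's theorem, for almost every $(\alpha,t)$ there is a $g_0\in V$ such that $z_0=(\ell(\alpha,t),g_0)$ is free and no member of $\kk_{z_0}$ has the value $h(\alpha,t)$ at $z_0$. By Proposition \ref{prop:lim}, $F$ has a limit at $(z_0,\infty)$, possibly infinite, that differs from $h(\alpha,t)$. So there are $\eta>0$ and an open neighborhood $W$ of $g_0$ with
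$$\big|F(\ell(\alpha,t),g,x)-h(\alpha,t)\big|>\eta$$
for all $g\in W$ and all large $x$. By \eqref{eq:clt},
$$\liminf_{N\to\infty}\Prob\Big(\big|\Phi(\widehat P_N,N)-h(\alpha,t)\big|>\eta\Big)\ge\gamma_P(W)>0.$$

For a closed-form function $\Phi$ of the exact distribution, take $F(\ell,g,x)=\Phi(\Pi(\ell))$ instead. Its limit at $(z_0,\infty)$ is $\Phi(P)$, which therefore differs from $h(\alpha,t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Form $\cS$, $\Pi$ and $F$ using the tree $T_0$. Write $\ell_0=\ell(\alpha_0,t_0)$ and $P_0=\Pi(\ell_0)$. A function that takes finitely many values and has a limit is eventually constant. So Corollary \ref{cor:free}, Fubini's theorem and Proposition \ref{prop:lim} show that almost every $(\alpha_0,t_0)$ has this property:
\begin{equation}\label{eq:star}
\text{for almost every $g\in V$, $F$ is constant on a neighborhood of $(\ell_0,g,\infty)$.}
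\end{equation}
Fix such a point. For each value $\phi$ of $\Phi$, let $W_\phi$ be the set of $g$ for which $F=\phi$ on a neighborhood of $(\ell_0,g,\infty)$. These sets are open and disjoint, and their union has full measure. Among the $m$ binary resolutions of $T_0$, choose $T$ with $\gamma_{P_0}(W_T)\le1/m$. (If $\Phi$ never returns $T$, then $W_T$ is empty.)

Given $\varepsilon>0$, choose an open set $W$ whose closure is a compact subset of $\bigcup_{\phi\ne T}W_\phi$, and for which
$$\gamma_{P_0}(W)>1-\frac1m-\varepsilon.$$
By compactness, there are an open neighborhood $B$ of $\ell_0$ and a number $x_0$ such that $F\ne T$ throughout $B\times W\times(x_0,\infty)$.

Now let $P$ arise on $T$ from parameters near $(\alpha_0,t_0)$. Then $P$ is near $P_0$, and by Proposition \ref{prop:span} it lies in $A_T=A_{T_0}$. Since $\Pi$ is open, once the parameters are close enough we have $P=\Pi(\ell)$ for some $\ell\in B$. By continuity we may also assume $\gamma_P(W)>1-1/m-\varepsilon$. For large $N$, the estimator returns $F(\ell,G_N,\sqrt N)\ne T$ whenever $G_N\in W$. Inequality \eqref{eq:clt} completes the proof.
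\end{proof}

\begin{proof}[Proof of the statements on estimators in Theorem \ref{thm:alg}]
Let $\alpha$ be irrational and $\Phi$ semialgebraic. Put $y_\sigma=e^{\ell_\sigma}$. For $x>0$, the value of $F$ is determined by the signs of finitely many non-zero polynomials in $(y,g,x)$. The leading coefficient in $x$ of each is a non-zero polynomial in $(y,g)$. By Lemma \ref{lem:mono}, substituting $y_\sigma=w_\sigma^{-\alpha}$ turns it into a non-zero analytic function of $(t_0,g)$. So for almost every $(t_0,g)$ none of these leading coefficients vanishes, and all the signs are constant near $(\ell_0,g,\infty)$. Thus \eqref{eq:star} holds for almost every $t_0$, and the rest of the preceding proof applies unchanged.

For any known $\alpha$, equation \eqref{eq:pair} gives
\begin{equation}\label{eq:4pt}
S_{abcd}:=y_{ac}^{-1/\alpha}+y_{bd}^{-1/\alpha}-y_{ab}^{-1/\alpha}-y_{cd}^{-1/\alpha}
=\frac{|\lambda_2|}{\alpha}\,(d_{ac}+d_{bd}-d_{ab}-d_{cd}).
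\end{equation}
This is positive exactly when the tree displays $ab|cd$. It is semialgebraic in $P$ when $\alpha$ is rational, so Lemma \ref{lem:quartet} gives the estimator required in (b).
\end{proof}

\begin{remark}
Theorems \ref{thm:num} and \ref{thm:tree} also hold for GTR+$\Gamma$+I with any fixed proportion $\delta<1$ of invariable sites, even if $\delta$ is known. One replaces $e^{\ell_\sigma}$ by $\delta+(1-\delta)e^{\ell_\sigma}$ in the definition of $\Pi$, and rescales $t$ by a constant. They hold as well if $\Phi$ breaks ties using finitely many independent standard normal inputs, since these can be appended to $g$.
\end{remark}

\section{Exceptional cases and sharpness}\label{sec:except}

By \eqref{eq:pair} and \eqref{eq:4pt}, distances and the tree have consistent closed-form estimators when $Q$ and $\alpha$ are known, as in \cite{WS}. So it is essential in Theorems \ref{thm:num} and \ref{thm:tree} that $\alpha$ varies. We now examine the other hypotheses.

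\subsection{Rate matrices that are not regular}

Some condition on $Q$ is needed in Theorem \ref{thm:tree}. The reason is Lake's linear invariants \cite{Lake}, whose extension to the Tamura--Nei model is treated in \cite{CHT}. We include the short argument in the form we need.

In a Tamura--Nei matrix, $q_{ij}/\pi_j$ takes one value for changes between $A$ and $G$, one for changes between $C$ and $T$, and one for all other changes. Direct calculation shows that
$$f=\pi_G\mathbf 1_A-\pi_A\mathbf 1_G,\qquad f'=\pi_T\mathbf 1_C-\pi_C\mathbf 1_T$$
are eigenvectors of $Q$, and clearly $ff'=0$. Since $\bpi$ is a marginal of $P$, the quantity
$$S_{abcd}=\E\big(f(X_a)f(X_b)f'(X_c)f'(X_d)\big)$$
is a polynomial in $P$ that does not otherwise depend on $Q$.

Condition on the rate and on the states at the internal vertices of the induced four-taxon tree. If that tree is $ab|cd$, with internal vertices $u$ and $v$, the conditional expectation is a positive multiple of $f(X_u)^2f'(X_v)^2$. Hence $S_{abcd}>0$. Otherwise $a$ shares its neighbor $u$ with $c$ or $d$, and the factor $f(X_u)f'(X_u)$ gives $S_{abcd}=0$. Lemma \ref{lem:quartet} and Theorem \ref{thm:tree} now give the following.

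\begin{corollary}
With Gamma rates of unknown shape on $n\ge4$ taxa, a consistent closed-form tree estimator exists for the Tamura--Nei model and its submodels, including Jukes--Cantor, Kimura 2-parameter, F81 and HKY. None exists for any family of rate matrices containing the Kimura 3-parameter model.
\end{corollary}

For the Jukes--Cantor model with Gamma rates, then, the tree can be estimated in closed form, although by Theorem \ref{thm:num} none of its edge lengths can.

\subsection{One implicit equation suffices}

Fix $Q$ with $\nu_{222}\ne0$. For three taxa, let $d_{abc}=(d_{ab}+d_{ac}+d_{bc})/2$ be the length of the subtree joining them. Conditioning on its central state gives, for any rate distribution,
\begin{equation}\label{eq:triple}
y_{abc}:=\nu_{222}^{-1}\,\E\big(U_2(X_a)U_2(X_b)U_2(X_c)\big)=\E e^{r\lambda_2d_{abc}}.
\end{equation}
For Gamma rates, it follows that $\beta=1/\alpha$ satisfies \eqref{eq:AAR}. As shown in \cite[Section 4]{AAR}, the left side of \eqref{eq:AAR} becomes strictly convex on $\beta\ge0$ after multiplication by $\max(y_{ab},y_{ac},y_{bc})^\beta$. This uses only that $y_{abc}$ is positive and smaller than the other three values, which remains true near $P$. The function also vanishes at $\beta=0$, so its positive root is unique and simple, and is a smooth function of the data near $P$.

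Substituting this root in \eqref{eq:pair} and \eqref{eq:4pt} gives consistent estimators of $\alpha$, of all distances, and of the tree. Thus, for these $Q$, both Theorems \ref{thm:num} and \ref{thm:tree} fail once an estimator may solve \eqref{eq:AAR} a single time.

\subsection{Another rate distribution}

One might suspect that any continuous rate distribution of unknown shape would cause the same obstruction. The inverse Gaussian family, used for phylogenetic distances in \cite{WS}, shows otherwise.

\begin{proposition}
Fix $Q$ with $\nu_{222}\neq0$, and let rates be inverse Gaussian with mean $1$ and unknown variance $\tau>0$. On $n\ge3$ taxa, there are consistent closed-form estimators of $\tau$, of all distances, and of the tree.
\end{proposition}

\begin{proof}
Here $\E e^{-rx}=\exp\big((1-\sqrt{1+2\tau x})/\tau\big)$. For $J\in\{ab,ac,bc,abc\}$, define $y_J$ by the expectations in \eqref{eq:pair} and \eqref{eq:triple}, and let $b_J=-\log y_J$. Then
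$$|\lambda_2|\,d_J=b_J+\tfrac12\tau b_J^2 .$$
The relation $d_{ab}+d_{ac}+d_{bc}=2d_{abc}$ is now linear in $\tau$:
$$\tau\,\big(2b_{abc}^2-b_{ab}^2-b_{ac}^2-b_{bc}^2\big)=2\,\big(b_{ab}+b_{ac}+b_{bc}-2b_{abc}\big).$$
The ratio $b_J/d_J$ is strictly decreasing in $d_J$, and each pairwise distance is less than $d_{abc}$. So the right side is positive, and the coefficient of $\tau$ is non-zero. Hence $\tau$ and all distances are smooth closed-form functions of $P$. Evaluate them at $\widehat P_N$, and apply Lemma \ref{lem:quartet} to $d_{ac}+d_{bd}-d_{ab}-d_{cd}$.
\end{proof}

\section{Open problems}\label{sec:open}

Theorem \ref{thm:tree} gives no estimate of how short an edge must be to defeat a given method. Any such estimate must depend on the length of the formula, since more bisection steps for \eqref{eq:AAR} resolve shorter edges. It would be useful to know the least number of operations that resolves all edges longer than $\delta$ when the other parameters lie in a compact set.

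We have not determined exactly which rate matrices admit a consistent closed-form tree estimator. Regular matrices do not and Tamura--Nei matrices do, but even for four states there are matrices of neither type.

Finally, software usually replaces the Gamma distribution by a fixed number of rate classes \cite{Yang}. With few classes there are informative invariants \cite{AR06}, so Corollary \ref{cor:inv} does not carry over in general. We do not know whether Theorem \ref{thm:num} holds for the shape parameter of that model.

\end{document}
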